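# The Price of Global Flatness in Differentially Private Federated Learning: A Cube-Root Threshold for Gaussian Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** DP-FedPGN uses clipped sums with Gaussian noise to seek a minimum that is flat for the global loss, and not only for each client. We determine how well any method built on such sums can choose between two known minima shared by $N$ clients with $L$-smooth losses on $\mathbb R^d$. Sharpness is the top Hessian eigenvalue. We assume that $d$ is large, that the Rényi budget $\rho$ lies in $[d^{-1/10},d^{1/10}]$, and that the noise multipliers satisfy $\sum_r\sigma_r^{-2}\le\sqrt d$. Let
$$\kappa_*=\min\{N,(d\log d/\rho)^{1/3}\}.$$
For an approximation factor $1\le\kappa\le c\kappa_*$, the optimal additive error is $\Theta\big(L\min\{1,N^{-1}\sqrt{d\log d/(\kappa\rho)}\}\big)$. For $\kappa\ge C\kappa_*$, it drops to $O(L/(N\sqrt\rho))$. Hence, once $N\sqrt\rho$ is large, a dimension-free noise term costs a factor $\Theta(\kappa_*)$ in global sharpness. The lower bound permits arbitrary local computation, interaction and uniform client sampling. The matching algorithms use full participation.

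**Index Terms:** Federated learning, differential privacy, flat minima, lower bounds.

## I. Introduction

Client-level differentially private federated learning (CL-DPFL) clips each client's update and perturbs the sum [2]. Models trained in this way tend to have sharp loss landscapes. DP-FedSAM [3] responds by reducing each client's own sharpness. Liu et al. [1] observe that locally flat models can still be sharp for the average loss. Their method, DP-FedPGN, penalizes the global gradient norm using the same noisy sums.

### A. Motivation

The convergence bound stated in [1] has a noise term that does not display the dimension. That bound concerns stationarity, and we do not use it. We ask whether the actual goal of the method, global flatness, can have a dimension-free privacy cost.

To isolate this question, we give the server two common minimizers of all client losses and ask only for the flatter one. For local sharpness, one round suffices, with error $O(L/(N\sqrt\rho))$. A trusted curator attains the same error for global sharpness. We show that Gaussian aggregation cannot, even though the answer is one bit.

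### B. Contributions

The following statements hold in the setting and parameter range given in the abstract.

- **A tight trade-off.** We determine the optimal additive error up to constants, including its logarithm, for every $\kappa\le c\kappa_*$. The lower bound applies to DP-FedPGN and its Laplacian-smoothed variant with public clipping thresholds.
- **A threshold.** When $N\sqrt\rho$ is large, the best factor compatible with dimension-free error is $\Theta(\kappa_*)$. If $N\le(d\log d/\rho)^{1/3}$, comparing *local* sharpness already attains this order. For more clients, a new algorithm attains it.
- **A detection bound.** The main step shows that players with small individual budgets need total signal energy $\Omega(m\log m)$ to detect a line common to their $m$-dimensional subspaces (Theorem 3).

## II. Related Work

**• Flatness in federated learning.** The mismatch between local and global flatness motivates several algorithms [1], [5], [6]. We bound what any algorithm using Gaussian aggregation can guarantee.

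**• Limits of noisy aggregation.** The closest result is by Asi et al. [4, Theorem 4.4]. They show that detecting an all-ones coordinate in random Boolean vectors from adaptive Gaussian sums requires $\Omega(\sqrt{d/\rho})$ clients. Read for diagonal Hessians, this concerns factors below 2. Our bound for constant factors is $\sqrt{d\log d/\rho}$ and is matched by an algorithm. We also cover growing factors and client sampling. We borrow their first step, which splits the noise among the clients. The scale $d/\kappa$, without the logarithm, is familiar from multiparty disjointness [7].

**• Techniques.** Simchowitz et al. [8] prove logarithmic lower bounds for PCA from matrix–vector queries. We adapt their truncated-likelihood recursion to arbitrary client messages. Combining a Radon transform with hypercontractivity follows Klartag and Regev [9], and our Gaussian coupling is in the spirit of [10]. The last step of Theorem 3 resembles the correlation bound of [11]. Our algorithm builds on the noisy power method [12], Gaussian eigenvalue sketches [13] and contribution bounding [14].

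## III. Federated Learning Settings

### A. Problem Setup

Let $F=\frac1N\sum_iF_i$ on $\mathbb R^d$.

**Assumption 1 (Smoothness).** Each $F_i$ is $C^2$ and $L$-smooth.

**Assumption 2 (Shared minima).** Two public points $x_+,x_-$ minimize every $F_i$.

Thus $0\preceq\nabla^2F_i(x_\pm)\preceq LI$. Define
$$\lambda(x)=\|\nabla^2F(x)\|,\qquad \lambda_{\rm loc}(x)=\frac1N\sum_i\|\nabla^2F_i(x)\|,\qquad\lambda^*=\min_\pm\lambda(x_\pm).$$
At a minimum $x$, we have $\max_{\|\delta\|\le r}\|\nabla F(x+\delta)\|=r\lambda(x)+o(r)$. So $\lambda$ is the sharpness measured by a global gradient-norm penalty. Throughout, $c$ and $C$ denote positive absolute constants.

### B. Differential Privacy

**Definition 1 (Aggregation protocol).** Cohort sizes $S_r$ and noise multipliers $\sigma_r$ are fixed in advance for finitely many rounds. In round $r$, a uniform cohort of $S_r$ clients is drawn. Each member computes a vector of norm at most 1, in any common finite dimension. The vector may depend on the client's index and loss, the cohorts, earlier releases and data-independent seeds. The server receives the sum plus fresh noise $\mathcal N(0,\sigma_r^2I)$.

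With $q_r=S_r/N$, the protocol has *budget* $\rho$ if
$$\sum_r\frac{q_r^2}{2\sigma_r^2}\le\rho\qquad\text{and}\qquad\sum_r\frac1{\sigma_r^2}\le\sqrt d.\tag{1}$$

After division by the clipping threshold, both algorithms of [1] have this form, as do those of [2], [3]. The threshold may depend on earlier releases, but not directly on private data. The second condition in (1) excludes very aggressive subsampling. With full participation, it follows from the first in our range of $\rho$.

**Definition 2 (Optimal error).** For $\kappa\ge1$, let $\alpha^*(\kappa)$ be the infimum of those $\alpha$ for which some protocol with budget $\rho$ outputs $\hat x\in\{x_+,x_-\}$ satisfying
$$\Pr[\lambda(\hat x)\le\kappa\lambda^*+\alpha]\ge0.9$$
on every instance. A training algorithm is included by rounding its output to the nearer minimum.

## IV. Proposed Algorithm

### A. Discussion

At a shared minimum, positivity gives
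$$\lambda\le\lambda_{\rm loc}\le N\lambda.\tag{2}$$
So local sharpness provides a factor $N$. To improve on it, put $\kappa_0=(d\log d/\rho)^{1/3}$, so that $\kappa_*=\min\{N,\kappa_0\}$.

Sketching to dimension $d/\kappa_0$ loses a factor $O(\kappa_0)$. It leaves an additive error comparable to the combined curvature bound of $\kappa_0$ clients. If we truncate the Hessians near the $\kappa_0$-th largest local norm, (2) absorbs this error into the multiplicative factor.

### B. Method

Fix one minimum $x$. Set $H_i=\nabla^2F_i(x)/L$, $h_i=\|H_i\|$ and $\Lambda=\|\sum_iH_i\|$. All clients take part in every round.

> **Algorithm 1: Estimating $\Lambda$ with budget $\rho$**
>
> **Power**, for $m\times m$ matrices $0\preceq K_i\preceq I$:
> 1. Set $b=N^{-1}\sqrt{m\log m/\rho}$. If $b\ge1$, return 0.
> 2. Set $T=\lceil(\log m)/b\rceil$ and $\sigma^2=T/(2\rho)$. Draw a uniform unit vector $w_0\in\mathbb C^m\cong\mathbb R^{2m}$.
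> 3. For $t=0,\dots,T-1$, obtain the noisy sum $y_t$ of the vectors $K_iw_t/\|w_t\|$. Set $w_{t+1}=w_t+\|w_t\|y_t/N$.
> 4. Return $N(\|w_T\|^{1/T}-1)$, projected onto $[0,N]$.
>
> **Sketch**, with dimension $m$:
> 1. Draw a public $m\times d$ matrix $\Pi$ with independent $\mathcal N(0,1/m)$ entries.
> 2. Set $K_i=\Pi H_i\Pi^\top/9$ if this has norm at most 1, and $K_i=I$ otherwise.
> 3. Run Power to obtain $\hat\Lambda$. Return $C(\hat\Lambda+C\sqrt{m\log m/\rho})$.
>
> **Truncate**:
> 1. With half the budget, estimate $e(t)=\sum_i(h_i-t)_+$ by $\hat e(t)$ at dyadic levels $t$ (Appendix D).
> 2. Choose the level $t$ minimizing $\kappa_0t+\hat e(t)$.
> 3. With the other half, run Sketch on the matrices $H_i/\max\{h_i,t\}$ with $m=\lceil d/\kappa_0\rceil$, obtaining $U'$.
> 4. Return $tU'+\hat e(t)+C/\sqrt\rho$.

The server runs one of these routines at each minimum with budget $\rho/2$ and selects the smaller estimate.

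## V. Theoretical Analysis

In Theorems 1 and 2 and Corollary 1, Assumptions 1 and 2 hold, $d$ exceeds an absolute constant, and $d^{-1/10}\le\rho\le d^{1/10}$. Proofs of the theorems are in the Appendix.

### A. Main Results

**Theorem 1 (Lower bound).** Let $1\le\kappa\le c\kappa_*$. For every protocol with budget $\rho$, there is an instance on which, with probability at least $2/5$,
$$\lambda(\hat x)>\kappa\lambda^*+cL\min\Big\{1,\frac1N\sqrt{\frac{d\log d}{\kappa\rho}}\Big\}.$$
In this instance, $x_\pm$ are the only global minimizers, and each client's Hessian has the same spectrum at both.

**Theorem 2 (Upper bounds).** Protocols with full participation give:

(a) $\alpha^*(\kappa)\le CL\min\{1,N^{-1}\sqrt{d\log d/(\kappa\rho)}\}$ for $1\le\kappa\le d$;

(b) $\alpha^*(\kappa)\le CL/(N\sqrt\rho)$ for $\kappa\ge C\kappa_*$.

**Corollary 1 (Threshold).** Fix $A\ge C$. If $N\sqrt\rho>A/c$ and $d$ is large in terms of $A$, then
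$$c\kappa_*\le\inf\{\kappa\ge1:\alpha^*(\kappa)\le AL/(N\sqrt\rho)\}\le C\kappa_*.$$

*Proof.* For $\kappa\le c\kappa_*$, Theorem 1 gives $\alpha^*(\kappa)\ge cL\kappa_*/N$. The hypotheses ensure $c\kappa_*\sqrt\rho>A$. The upper bound is Theorem 2(b). ∎

**Table I. Choosing between two shared minima.**

| Access | Target | Factor | Additive error |
|---|---|---|---|
| Trusted curator | Global | $1$ | $O(L/(N\sqrt\rho))$ |
| Aggregation | Local | $1$ | $O(L/(N\sqrt\rho))$ |
| Aggregation | Global | $\kappa\le c\kappa_*$ | $\Theta(L\min\{1,N^{-1}\sqrt{d\log d/(\kappa\rho)}\})$ |
| Aggregation | Global | $\kappa\ge C\kappa_*$ | $O(L/(N\sqrt\rho))$ |

The ResNet-18 experiments of [1] have $d\approx1.1\times10^7$, $q=0.1$, $\sigma=0.8$ and 300 rounds. These values satisfy (1) with $\rho\approx2.3$ and give $\kappa_0\approx420$, against $N=500$. This only illustrates the scale: our bounds are worst-case and asymptotic, and they do not contradict those experiments.

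### B. Detecting a Common Direction

A *Gaussian blackboard protocol* has a fixed finite list of slots. In slot $l$, a prescribed player writes $v_l+\mathcal N(0,I)$. The vector $v_l$ depends on that player's input and the earlier slots, and satisfies $\|v_l\|^2\le e_l$ for a prescribed number $e_l$. The *energy* $k_i$ of player $i$ is the sum of $e_l$ over its slots.

Each of $n$ players holds a rank-$m$ orthogonal projection in $\mathbb R^d$.

- Under $\mathbb P_0$, the projections are independent and uniform.
- Under $\mathbb P_1$, a uniform unit vector $u$ is drawn first. Given $u$, the projections are independent and uniform among those fixing $u$.

**Theorem 3.** There are absolute constants $\epsilon,m_0>0$ with the following property. If $m_0\le m\le d\le m^2$ and
$$n\le m^{11/12},\qquad\max_ik_i\le m^{11/12},\qquad\sum_ik_i\le\epsilon\,m\log m,$$
then the transcript laws under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $0.01$.

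### C. Sensitivity and Privacy Analysis

Zeroing one client's messages changes each sum by at most 1. With full participation, Gaussian composition therefore gives $(a,a\rho)$-Rényi DP for every order $a>1$.

With sampling, the standard accountant [15] charges
$$\sum_r\log\big(1+q_r^2(e^{1/\sigma_r^2}-1)\big)\ge\sum_rq_r^2/\sigma_r^2$$
at order 2, by Jensen's inequality. Hence a guarantee from that accountant bounds the first sum in (1).

Both $\lambda$ and $\lambda_{\rm loc}$ have sensitivity $L/N$, and the latter is an average of client values. This gives the first two rows of Table I.

## VI. Conclusion

For two shared minima and budgets in the stated range, we determined the privacy cost of global flatness under Gaussian aggregation. Better penalties, local solvers or server-side smoothing can improve on Theorem 1 by at most constant factors. We have not determined the transition between $c\kappa_*$ and $C\kappa_*$, or matching upper bounds when the minima are unknown or not shared.

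## Appendix A. Notation and Main Lemmas

We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm and $\|\cdot\|_s$ for the $L^s$ norm. For a matrix $A$, the operator $A\otimes A$ sends $U$ to $\langle A,U\rangle A$.

Let $\mu$ be uniform on the unit sphere, $\nu$ uniform on rank-$m$ projections, and $\nu_u$ uniform on those fixing $u$. Drawing $u\sim\mu$ and then $P\sim\nu_u$ is equivalent to drawing $P\sim\nu$ and then a uniform unit vector $u$ in its range. Define
$$\mathcal Tf(u)=\int f\,d\nu_u,\qquad\mathcal T^*Y(P)=\mathbb E[Y(u)\mid P],\qquad z(u)=\tfrac{d+2}2\big(uu^\top-I/d\big).$$
The function $\mathcal Tf$ is even. Let $\mathcal T_jf$ be its spherical harmonic component of degree $2j$. We realize $P$ as the projection onto the column span of a standard Gaussian $d\times m$ matrix $G=(g_1,\dots,g_m)$.

We use two standard facts [16].

- **Diagram formula.** The expectation of a product of Wick products is the sum, over pairings with no pair inside one Wick product, of the products of the paired covariances.
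- **Hypercontractivity.** A Gaussian polynomial $X$ of degree $2j$ satisfies $\|X\|_p\le p^j\|X\|_2$ for $p\ge2$. Polar coordinates give the same bound for spherical harmonics of degree $2j$.

**Lemma 1.** Let $B\in(\mathbb R^{d\times d})^{\otimes j}$ and $\mathcal A\subseteq[m]^j$. With colons denoting the Wick product, set
$$X=\sum_{a\in\mathcal A}:\!\big\langle B,\ g_{a_1}g_{a_1}^\top\otimes\dots\otimes g_{a_j}g_{a_j}^\top\big\rangle\!:.$$
For even $s$ with $js\le m$, we have $\|X\|_s\le(Cmjs)^{j/2}\|B\|_F$.

*Proof.* Expand $\mathbb EX^s$ by the diagram formula. A term consists of labels $a$ for the $s$ copies of $B$, and a pairing of the $2js$ vector positions that joins only equal labels in different copies.

Its value is a full contraction of $s$ copies of $B$ with no self-contraction. Contracting two tensors along all their common indices gives Hilbert–Schmidt norm at most the product of their norms. So each term has absolute value at most $\|B\|_F^s$.

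To count the terms, allow all labels and forbid only pairs inside a single factor $g_ag_a^\top$. By the scalar diagram formula, this larger count equals $\mathbb E(\chi_m^2-m)^{js}$. For $js\le m$, that is at most $(Cmjs)^{js/2}$. ∎

**Lemma 2.** There is a bounded function $\Psi(P)$, with values in symmetric operators and $\int\Psi\,d\nu=0$, such that the following holds. Let $f$ be a bounded probability density relative to $\nu$ with $\|f\|_2^2\le e^k$, for an integer $1\le k\le cm$. Put $A_f=\mathbb E_f[(d/m)P-I]$. Then:

1. $\|\mathcal T_jf\|_2\le(Ck/m)^{j/2}$ for $1\le j\le k$, and $\|\sum_{j>k}\mathcal T_jf\|_2\le(Ck/m)^{k/2}$.
2. $\mathcal T_1f=\langle A_f,z\rangle$ and $\|A_f\|_F^2\le Ck/m$.
3. $A_f\otimes A_f\preceq\mathbb E_f\Psi+(C/m)I$ and $\|\mathbb E_f\Psi\|_F\le Ck/m$.

*Proof.* Interpolation between $L^1$ and $L^2$, followed by Hölder's inequality, gives
$$|\mathbb E_f\phi|\le e^{k/s}\|\phi\|_s\qquad(s\ge2).\tag{3}$$

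*Part 1.* Let $Y(x)=\langle B,x^{\otimes2j}\rangle$, with $B$ symmetric and traceless and $\|Y\|_{L^2(\mu)}=1$. For a standard Gaussian $g$,
$$(2j)!\,\|B\|_F^2=\mathbb EY(g)^2=\mathbb E\|g\|^{4j}\le(2d)^{2j}.$$
Let $y\sim\mathcal N(0,I_m)$. Since $B$ is traceless,
$$\mathbb E[Y(Gy)\mid G]=(2j-1)!!\,\langle B,(GG^\top)^{\otimes j}\rangle=(2j-1)!!\,X,$$
where $X$ is as in Lemma 1 with $\mathcal A=[m]^j$. Rotation invariance also gives
$$\mathbb E[Y(Gy)\mid P]=\mathbb E\|Gy\|^{2j}\cdot\mathcal T^*Y(P),\qquad\mathbb E\|Gy\|^{2j}\ge(md)^j.$$
Jensen's inequality, Lemma 1 and $(2j-1)!!\le\sqrt{(2j)!}$ now yield $\|\mathcal T^*Y\|_s\le(Cjs/m)^{j/2}$. Apply (3) with $s=2\lceil k/j\rceil$ and take the supremum over $Y$. This proves the first bound.

For the tail, the Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials show that $\mathcal T\mathcal T^*$ acts on degree $2j$ by the scalar
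$$\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^{2j}.$$
Here $t$ and $\xi$ are coordinates of independent uniform points of $S^{m-1}$ and $S^{d-2}$. The base has modulus at most 1. So for $j>k$, the scalar is at most $\mathbb E(t^2+\xi^2)^k\le(Ck/m)^k$. Multiplying by $\|f\|_2^2\le e^k$ proves the second bound.

*Part 2.* The density $\mathcal Tf$ has second moment $\mathbb E_fP/m$. For symmetric traceless $D$,
$$\mathbb E_\mu[(u^\top Du)uu^\top]=\frac{2D}{d(d+2)}.$$
These two facts identify $\mathcal T_1f=\langle A_f,z\rangle$ and give $\|\mathcal T_1f\|_2^2=\frac{d+2}{2d}\|A_f\|_F^2$. Now use Part 1.

*Part 3.* Put $\xi_a=g_ag_a^\top-I$ and
$$\Psi(P)=m^{-2}\,\mathbb E\Big[\sum_{a\ne b}\xi_a\otimes\xi_b\,\Big|\,P\Big].$$
This has mean zero, and it is bounded by rotation invariance. Tilt the law of $G$ by $f(P)$. Since $\mathbb E[GG^\top\mid P]=dP$, we have $A_f=\mathbb E_f[m^{-1}\sum_a\xi_a]$. Jensen's inequality gives
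$$A_f\otimes A_f\preceq\mathbb E_f\Psi+m^{-1}\mathbb E_f[\xi_1\otimes\xi_1].$$
Under the tilt, $g_1$ has density $\mathcal Tf(g_1/\|g_1\|)$ relative to Gaussian measure. Part 1 gives $\|\mathcal Tf\|_2\le2$, so
$$\mathbb E_f\langle U,\xi_1\rangle^2\le2\|\langle U,\xi_1\rangle\|_4^2\le C\|U\|_F^2.$$
Finally, apply Lemma 1 with $j=2$, $\mathcal A=\{a\ne b\}$ and $s=2k$. Together with (3), it gives $|\langle B,\mathbb E_f\Psi\rangle|\le C(k/m)\|B\|_F$ for all $B$. ∎

**Lemma 3.** For a positive semidefinite operator $Q$ on $\mathbb R^{d\times d}$ and $s\ge2$,
$$\mu\big\{\langle z,Qz\rangle>C(s\operatorname{tr}Q+s^2\|Q\|)\big\}\le e^{-s}.$$

*Proof.* Let $D=Q^{1/2}$, and let $g,g'$ be independent standard Gaussian vectors. With $u=g/\|g\|$,
$$z(u)=\tfrac{d+2}{2d}\,\mathbb E[gg^\top-g'g'^\top\mid u].$$
Also, $gg^\top-g'g'^\top$ has the law of $gg'^\top+g'g^\top$. Hence $\|Dz\|_s\le2\|D(gg'^\top)\|_s$.

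Write $D_{g'}x=D(xg'^\top)$. Given $g'$, Gaussian concentration bounds the $L^s$ norm of $D_{g'}g$ by $\|D_{g'}\|_F+C\sqrt s\,\|D_{g'}\|$. As functions of $g'$, both of these norms have mean at most $\|D\|_F$. Their Lipschitz constants are at most $\|D\|_F$ and $\|D\|$, respectively. A second application of concentration gives
$$\|Dz\|_s\le C(\sqrt s\,\|D\|_F+s\|D\|).$$
Markov's inequality finishes the proof. ∎

## Appendix B. Proof of Theorem 3

Set $\gamma=1/12$ and
$$\omega=m^{-\gamma/3},\qquad p=\lceil m^{\gamma/10}\rceil,\qquad J=\lfloor(\gamma/20)\log_2m\rfloor,\qquad b_j=2^j\log^2m.$$
We choose a small absolute constant $h$ in Step 4, then $\epsilon$, and finally $m_0$. For large $m$, we have $6b_J\le p$, and both $b_J\omega$ and $p^2\omega$ tend to zero.

Raise each $k_i$ to an integer that is at least $m^\gamma$. Then
$$\sum_ik_i\le2\epsilon m\log m,\qquad\sum_ik_i^2\le Cm^{2-\gamma}\log m.\tag{4}$$
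Under $\mathbb P_0$, let $u\sim\mu$ be independent of everything else.

**Step 1: The likelihood ratio.** Reveal slot $l$ continuously during $[l-1,l]$, as Brownian motion with drift $v_l$. This only adds information. Let $\mathcal F_t$ be the observed filtration and $T$ the final time.

The Gaussian likelihood of the path factors over the players. Under $\mathbb P_0$, the inputs are therefore conditionally independent given $\mathcal F_t$. Let $f_{i,t}$ be their posterior densities relative to $\nu$. While player $i$ speaks, Itô's formula gives
$$df_{i,t}(P)=f_{i,t}(P)\,\langle v_t(P)-\bar v_t,\,dW_t\rangle.$$
Here $\bar v_t$ is the posterior mean of the message, and $W$ is the innovation Brownian motion under $\mathbb P_0$. At other times $f_{i,t}$ is constant. Martingales belonging to different players are consequently orthogonal.

Put $\ell_{i,t}=\mathcal Tf_{i,t}(u)$, and write $[\cdot]$ for quadratic variation. The likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ for $u$ and the path is
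$$Z_t=\prod_i\ell_{i,t}=\exp(M_t-[M]_t/2),\qquad M=\sum_i\int\frac{d\ell_i}{\ell_i}=\int\langle\delta_t(u),dW_t\rangle.$$
In slot $l$ we have $\|\delta_t\|^2\le4e_l$, so $[M]_T\le4\sum_ik_i$.

Let $A_i=A_{f_{i,t}}$ and $A=\sum_iA_i$. Write $dA=D_t\,dW_t$ and $Q_t=\int_0^tD_sD_s^*\,ds$. Define the remainder $\mathcal R$ by
$$M=\langle A,z(u)\rangle+\mathcal R.\tag{5}$$

**Step 2: Stopping the protocol.** By Itô's formula, $\|f_{i,t}\|_2^2$ is a submartingale with mean at most $e^{4k_i}$. Let $\theta$ be the first time that some $\|f_{i,t}\|_2^2$ reaches $e^{5k_i}$, capped at $T$. Doob's inequality gives $\mathbb P_0(\theta<T)\le ne^{-m^\gamma}$.

Up to time $\theta$, Lemma 2 applies with $k=5k_i$. In particular,
$$\mathbb E_0\operatorname{tr}Q_\theta=\sum_i\mathbb E_0\|A_{i,\theta}\|_F^2\le C\epsilon\log m.$$

We also need the operator norm of $Q_\theta$. Put $\mathsf N_i=\int(A_i\otimes dA_i+dA_i\otimes A_i)$. Itô's formula and Lemma 2(3) give, at time $\theta$,
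$$Q=\sum_i(A_i\otimes A_i-\mathsf N_i)\preceq\frac{Cn}mI+\sum_i(\mathbb E_{f_i}\Psi-\mathsf N_i).$$
The last summands are orthogonal martingales started at zero. By Lemma 2 and the Itô isometry, the $i$-th has mean squared Hilbert–Schmidt norm at most $C(k_i/m)^2$. By (4),
$$\mathbb E_0\|Q_\theta\|\le Cn/m+Cm^{-\gamma/2}\sqrt{\log m}=o(\omega).$$

Let $\tau$ be the minimum of $\theta$ and the first time that $\|Q_t\|\ge\omega$ or $\operatorname{tr}Q_t\ge hJ$. Markov's inequality gives
$$\mathbb P_0(\tau<T)\le C\epsilon/h+o(1).\tag{6}$$

**Step 3: The remainder is small.** Let $r_i=\ell_i-1-\langle A_i,z\rangle$ and $\eta_i=C_1p\sqrt{k_i/m}$, where $C_1$ is a large absolute constant. Uniformly in $i$, we have $\eta_i=o(1)$.

Lemma 2 and hypercontractivity give three bounds for every transcript stopped at $\tau$:

- The component $\mathcal T_1f_i$ has $L^p(\mu)$ norm at most $\eta_i/10$.
- The sum of $\mathcal T_jf_i$ over $2\le j\le5k_i$ has $L^p(\mu)$ norm at most $\eta_i^2/10$.
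- The sum over $j>5k_i$ has $L^2(\mu)$ norm at most $e^{-p}\eta_i^2$.

For fixed $u$, each of these three parts is a continuous martingale. Apply Doob's inequality and integrate over $u$. Outside $\mathbb P_0$-probability $3e^{-p}$,
$$\sup_{t\le\tau}|\ell_i-1|\le2\eta_i,\qquad\sup_{t\le\tau}|r_i|\le2\eta_i^2.$$

A continuous martingale started at zero stays in $[-x,x]$ while accumulating quadratic variation $px^2$ with probability at most $2e^{-p}$. This is the Brownian exit-time bound after a time change. So, outside a further probability $4e^{-p}$, we have $[\ell_i]_\tau\le4p\eta_i^2$ and $[r_i]_\tau\le4p\eta_i^4$.

Now $\mathcal R=\sum_i\big(r_i+\int(\ell_i^{-1}-1)\,d\ell_i\big)$. When all these bounds hold, (4) gives
$$[\mathcal R]_\tau\le Cp\sum_i\eta_i^4\le Cm^{-\gamma/2}\log m\le\omega.$$
A union bound over the players yields
$$\mathbb P_0([\mathcal R]_\tau>\omega)\le e^{-p/2}.\tag{7}$$

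**Step 4: Information at most doubles in each epoch.** Let $\zeta\le\tau$ be a stopping time, possibly depending on $u$, with $[M]_\zeta\le b$. Then $\mathbb E_0Z_\zeta^2\le e^b$. By Cauchy–Schwarz, every event $\mathcal E$ determined by $u$ and the path up to $\zeta$ satisfies
$$\mathbb P_1(\mathcal E)\le e^{b/2}\,\mathbb P_0(\mathcal E)^{1/2}.\tag{8}$$

Let $t_j$ be the minimum of $\tau$ and the first time that $\operatorname{tr}Q_t\ge hj$. Thus $t_0=0$ and $t_J=\tau$. For $1\le j\le J$, define
$$\mathcal E_j=\{[M]_{t_{j-1}}<b_{j-1},\ [M]_{t_j}\ge b_j\},\qquad\Delta_j=Q_{t_j}-Q_{t_{j-1}}.$$
By (5), on $\mathcal E_j$ we have
$$b_j/2\le2\langle z,\Delta_jz\rangle+2[\mathcal R]_\tau.$$

Under $\mathbb P_0$, the operator $\Delta_j$ is independent of $u$. Its trace is at most $h$ and its norm is at most $\omega$. Apply Lemma 3 with $s=3b_j$. If $h$ is a small enough absolute constant, then outside probability $e^{-3b_j}$,
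$$\langle z,\Delta_jz\rangle\le C(3b_jh+9b_j^2\omega)\le b_j/5.$$
Together with (7), this gives $\mathbb P_0(\mathcal E_j)\le2e^{-3b_j}$.

The event $\mathcal E_j$ is determined by the earlier of $t_j$ and the time that $[M]$ reaches $b_j$. Hence (8) gives $\mathbb P_1(\mathcal E_j)\le2e^{-b_j}$. Summing over $j$,
$$\mathbb P_1([M]_\tau\ge b_J)\le2Je^{-b_0}.$$

Apply (8) once more, stopping when $[M]$ reaches $b_J$. For every event $\mathcal E$ determined by $u$ and the path up to $\tau$,
$$\mathbb P_0(\mathcal E)\le e^{-p/2}\quad\Longrightarrow\quad\mathbb P_1(\mathcal E)\le2Je^{-b_0}+e^{b_J/2-p/4}\le m^{-10}.\tag{9}$$

**Step 5: The transcripts are close.** Average over $u$, and let $\mathrm{KL}$ be the divergence of $\mathbb P_1$ from $\mathbb P_0$ on $\mathcal F_\tau$. Girsanov's formula gives
$$\mathrm{KL}=\tfrac12\,\mathbb E_1\int_0^\tau\big\|\mathbb E_1[\delta_t(u)\mid\mathcal F_t]\big\|^2dt.$$
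Let $\Sigma_t=\mathbb E_1[z(u)\mid\mathcal F_t]$. By (5) and Jensen's inequality,
$$\mathrm{KL}\le\mathbb E_1\int_0^\tau\|D_t^*\Sigma_t\|^2dt+\mathbb E_1[\mathcal R]_\tau.$$
The process $\Sigma$ is a bounded $\mathbb P_1$-martingale, and $D_t$ is adapted. So Jensen's inequality lets us replace $\Sigma_t$ by $\Sigma_\tau$ in the integral. The first term is therefore at most
$$\mathbb E_1\langle\Sigma_\tau,Q_\tau\Sigma_\tau\rangle\le\omega\,\mathbb E_1\|\Sigma_\tau\|_F^2.$$

Let $U=\Sigma_\tau/\|\Sigma_\tau\|_F$, with $U=0$ if $\Sigma_\tau=0$. Then $\mathbb E_1\|\Sigma_\tau\|_F^2\le\mathbb E_1\langle U,z\rangle^2$. Under $\mathbb P_0$, the matrix $U$ is independent of $u$, so Lemma 3 gives $\langle U,z\rangle^2\le Cp^2$ outside probability $e^{-p}$. Since $\|z\|_F\le d\le m^2$, (9) gives
$$\mathbb E_1\|\Sigma_\tau\|_F^2\le Cp^2+m^{-6}.$$

Similarly, $[\mathcal R]_\tau\le2[M]_\tau+2\omega d^2\le m^5$ always holds. Thus (7) and (9) give $\mathbb E_1[\mathcal R]_\tau\le\omega+m^{-5}$.

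We conclude that $\mathrm{KL}\le C\omega p^2=o(1)$. By Pinsker's inequality and (6), the full transcript laws are within $C\epsilon/h+o(1)$ in total variation. Choose $\epsilon$ small and $m_0$ large. ∎

## Appendix C. Proof of Theorem 1

**Parameters.** Let $c_1$ be a small absolute constant, and let $c_2=\epsilon/500$. Set
$$m=\lfloor c_1d/\kappa\rfloor,\qquad n=\min\big\{N,\lfloor\sqrt{c_2m\log m/\rho}\rfloor\big\}.$$
The bounds on $\kappa$ and $\rho$ give $m\ge d^{5/8}$ for large $d$. Hence $n\le m^{0.58}\sqrt{\log m}\le m^{11/12}$. Also,
$$n\ge c_3\min\{N,\sqrt{d\log d/(\kappa\rho)}\}\ge c_3\kappa_*,\tag{10}$$
where $c_3$ depends only on $c_1$ and $c_2$. Taking $c\le c_1c_3$ ensures that $n\ge\kappa/c_1$.

**Losses.** Let $x_\pm=(\pm2,0,\dots,0)$. Fix a smooth radial cutoff $\chi\ge0$, with a profile independent of $d$, that equals 1 near zero and vanishes outside the unit ball. Clients $i\le n$, called *active*, hold rank-$m$ projections $P_i^\pm$. The other clients have $P_i^\pm=0$. Define
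$$F_i(x)=\beta L\Big[\prod_\pm\frac{\|x-x_\pm\|^4}{1+\|x-x_\pm\|^4}+\frac12\sum_\pm\chi(x-x_\pm)\,\|P_i^\pm(x-x_\pm)\|^2\Big].$$
The Hessian of the bracket has operator norm bounded independently of $d$. So a small absolute $\beta$ makes $F_i$ $L$-smooth. The function is nonnegative and vanishes exactly at $x_\pm$, where its Hessian is $\beta LP_i^\pm$.

Choose a uniform sign. At that minimum, draw the projections from $\mathbb P_1$. At the other, draw them independently from $\mathbb P_0$. The planted minimum has sharpness exactly $\beta Ln/N$.

At the other minimum, write $P_i=\mathbb E[G_iG_i^\top/d\mid P_i]$ and concatenate the Gaussian matrices $G_i$. Jensen's inequality gives
$$\mathbb E\Big\|\sum_iP_i\Big\|\le C(1+nm/d)\le2Cc_1n/\kappa.$$
For small $c_1$, this minimum has sharpness at most $\beta Ln/(2\kappa N)$ with probability at least $0.99$.

**Simulation.** Fix and reveal all seeds and cohorts. Messages of inactive clients can then be computed from the transcript.

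Suppose that round $r$ samples $s_r$ active clients. Let each of them publish its message plus $\mathcal N(0,\sigma_r^2I/s_r)$. If $s_r=0$, publish pure noise in a slot of energy zero. These publications determine a release with the correct law. After rescaling, they form a Gaussian blackboard protocol with
$$k_i=\sum_{r:\ i\text{ is sampled}}\frac{s_r}{\sigma_r^2},\qquad k_{\rm tot}=\sum_ik_i=\sum_r\frac{s_r^2}{\sigma_r^2}.$$

We have $\mathbb Es_r^2\le q_rn+q_r^2n^2$. By (1) and Cauchy–Schwarz,
$$\mathbb Ek_{\rm tot}\le2\rho n^2+d^{1/4}\sqrt{2\rho n^2}\le5c_2m\log m.$$
So $k_{\rm tot}\le\epsilon m\log m$ for at least $99\%$ of cohort sequences. For those sequences, Cauchy–Schwarz also gives
$$k_i\le d^{1/4}\sqrt{k_{\rm tot}}\le m^{0.9}\sqrt{\log m}\le m^{11/12}.$$

Condition on the projections at the unplanted minimum and apply Theorem 3. For either sign, the output law is within $0.02$ of the law obtained when neither minimum is planted. The protocol therefore selects the planted minimum with probability at least $0.48$.

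Hence, with probability at least $0.47$,
$$\lambda(\hat x)\ge\kappa\lambda^*+\frac{\beta Ln}{2N}.$$
Averaging yields a fixed instance with this failure probability. Inequality (10) completes the proof. ∎

## Appendix D. Analysis of Algorithm 1

**Lemma 4.** For $m\ge2$, Power estimates $\|\sum_iK_i\|$ with expected error at most $C\sqrt{m\log m/\rho}$.

*Proof.* The case $b\ge1$ is immediate. Otherwise, let $\bar K=\frac1N\sum_iK_i$, and put
$$\vartheta=\log(1+\|\bar K\|),\qquad X=T^{-1}\log\|w_T\|.$$
The recursion is $w_{t+1}=(I+\bar K)w_t+\|w_t\|\xi_t$. Here $\xi_t$ is a circular complex Gaussian vector with $\mathbb E\|\xi_t\|^2=mT/(\rho N^2)\le3b$.

It follows that $\mathbb Ee^{2T(X-\vartheta)}\le e^{3bT}$. Jensen's inequality gives
$$\mathbb E(X-\vartheta)_+\le\frac{\log(1+e^{3bT})}{2T}\le Cb.$$

Let $v$ be a unit top eigenvector of $\bar K$. For $a\in\mathbb C$, the mean of $\log|a+re^{\mathrm i\phi}|$ over $\phi$ is at least $\log|a|$. Therefore
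$$\mathbb E\log|\langle v,w_{t+1}\rangle|\ge\vartheta+\mathbb E\log|\langle v,w_t\rangle|.$$
Initially, $\mathbb E\log|\langle v,w_0\rangle|\ge-(1+\log m)/2$. Thus $\mathbb E(X-\vartheta)\ge-Cb$.

The two bounds give $\mathbb E|X-\vartheta|\le Cb$. The output is a $2N$-Lipschitz function of $X$, and it is exact at $X=\vartheta$. ∎

**Lemma 5.** For $2\le m\le d$, the output $U$ of Sketch satisfies, with probability at least $0.98$,
$$\Lambda\le U\le C_0(d/m)\Lambda+C_0\sqrt{m\log m/\rho},$$
where $C_0\ge1$ is absolute.

*Proof.* Put $\Lambda'=\|\sum_iK_i\|$. By Lemma 4 and Markov's inequality, it suffices to show that $c\Lambda\le\Lambda'\le C(d/m)\Lambda$ with probability at least $0.99$.

*Upper bound.* Client $i$ is replaced by $I$ with probability at most $\operatorname{tr}H_i/m$. This is trivial if $\operatorname{tr}H_i\ge m$. Otherwise, Gordon's inequality gives
$$\mathbb E\|\Pi H_i^{1/2}\|\le\sqrt{h_i}+\sqrt{\operatorname{tr}H_i/m}\le2.$$
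The Gaussian Poincaré inequality bounds the variance by $h_i/m\le\operatorname{tr}H_i/m$, and Chebyshev's inequality proves the claim. Consequently,
$$\mathbb E\Lambda'\le\Lambda\,\mathbb E\|\Pi\|^2+\sum_i\operatorname{tr}H_i/m\le C(d/m)\Lambda.$$
Now apply Markov's inequality.

*Lower bound.* Let $v$ be a unit top eigenvector of $\sum_iH_i$. Put $a_i=v^\top H_iv$, $y=\Pi v$ and $\hat y=y/\|y\|$. Given $y$, we have $\Pi^\top\hat y=\|y\|v+\zeta$, with $\zeta$ a centered Gaussian vector. For $a_i>0$, Cauchy–Schwarz gives
$$\hat y^\top\Pi H_i\Pi^\top\hat y\ge\big(\|y\|a_i+v^\top H_i\zeta\big)^2/a_i.$$

Let $0<t\le1/2$. A centered Gaussian $g$ of any variance satisfies $\Pr(|a+g|\le ta)\le Ct$ for $a>0$. Also, $\Pr(\|y\|\le t)\le Ct$. So, outside probability $Ct$, we have $\hat y^\top K_i\hat y\ge t^4a_i/9$. This remains true if $K_i=I$, since $a_i\le1$.

Finally, $\sum_ia_i=\Lambda$. Apply Markov's inequality to the total weight $a_i$ of the exceptional clients, with $t$ a small constant. ∎

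**Proof of Theorem 2(a).** The bound $\alpha^*\le L$ is trivial. If $\kappa\le4C_0$, use Power with $m=d$ and $K_i=H_i$. Otherwise, use Sketch with $m=\lceil2C_0d/\kappa\rceil$, which gives
$$\Lambda\le U\le\kappa\Lambda+C\sqrt{d\log d/(\kappa\rho)}.$$
In either case, select the smaller estimate and rescale by $L/N$. ∎

**Proof of Theorem 2(b).** If $N\le\kappa_0$, estimate $\lambda_{\rm loc}$ at both minima and use (2). Otherwise, use Truncate, whose first step we now specify.

Let $t_j=2^{-j}$ for $0\le j\le J$, where $J$ satisfies $\kappa_0t_J\le\rho^{-1/2}$. Client $i$ sends the vector with entries
$$2^{j/2}\big[(h_i-t_j)_+-(h_i-t_{j-1})_+\big],\qquad1\le j\le J.$$
Each bracket lies in $[0,2^{-j}]$, so this vector has norm at most 1.

Rescaling coordinate $j$ of the noisy sum by $2^{-j/2}$ and taking partial sums gives the estimates $\hat e(t_j)$. Since $\sum_j2^{-j/2}$ converges, all their errors are at most $\eta=C/\sqrt\rho$ with probability at least $0.99$.

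Let $t^*$ be the smallest level that is at least $\max_ih_i$. Then $e(t^*)=0$ and $t^*\le2\Lambda+t_J$, because $\max_ih_i\le\Lambda$. The chosen level $t$ therefore satisfies
$$\kappa_0t+e(t)\le2\kappa_0\Lambda+C/\sqrt\rho.\tag{11}$$

Let $\Lambda_t=\|\sum_itH_i/\max\{h_i,t\}\|$. Then $\Lambda_t\le\Lambda\le\Lambda_t+e(t)$. For $m=\lceil d/\kappa_0\rceil$, the definition of $\kappa_0$ gives $\sqrt{m\log m/\rho}\le C\kappa_0$. By Lemma 5,
$$\Lambda_t\le tU'\le C\kappa_0(\Lambda_t+t).$$
Combining this with (11), with probability at least $0.97$,
$$\Lambda\le tU'+\hat e(t)+\eta\le C\kappa_0\Lambda+C/\sqrt\rho.$$
These bounds hold at both minima with probability at least $0.94$. Selecting the smaller estimate and rescaling by $L/N$ completes the proof. ∎
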